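\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pt}{\mathbf{e}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\ks}{\kappa_{\mathrm{sep}}}
\newcommand{\kc}{\kappa_{\mathrm{com}}}
\newcommand{\ki}{\kappa_{\mathrm{int}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Asymptotically Exact Gains of Common Randomness and Interaction in Locally Private Distribution Estimation on Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a distribution on $v$ symbols from $n$ clients under $\epsilon$-local differential privacy, with at most $b$ bits per client and with worst-case mean squared error as the loss. Randomness that each client shares separately with the server is known to save communication without improving the optimal privacy-utility trade-off. We show that on large alphabets, randomness common to all clients does improve the trade-off and interaction improves it further, and we determine both gains.

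Fix $0<\epsilon<\infty$ and $1\le b\le\infty$, and let $n\to\infty$ with $v/\sqrt n\to\infty$ and $\ln v=o(n)$. We prove that the optimal loss is $(\kappa+o(1))\sqrt{2\ln(v/\sqrt n)/n}$, and we characterize $\kappa$ for separate randomness, for common randomness, and for fully interactive protocols. The three constants are strictly ordered for every $\epsilon$ and $b$. In particular, a non-interactive scheme strictly outperforms subset selection with any estimator. The constant for common randomness is given by a variational formula. The interactive constant is achieved in three rounds and has a closed form when communication is unlimited. For finite $b$, the ratios of the three constants tend to $1:1/\sqrt3:2/(3\sqrt3)$ as $\epsilon\to\infty$.
\end{abstract}

\section{Introduction}

Under local differential privacy (LDP), each client randomizes its data before releasing it \cite{klnrs,djw}. The smallest estimation error compatible with a given privacy budget is called the optimal privacy-utility trade-off (PUT). For a distribution on $v$ symbols, Ye and Barg \cite{yb18,yb19} found the leading constant of the optimal PUT when $v$ is fixed and the number $n$ of clients grows. It is attained by subset selection (SS), and more generally by the block design schemes of Park, Nam, and Lee \cite{pnl}. Nam, Park, and Lee \cite{npl} used shared randomness and resolutions of block designs to attain it with short messages, and asked for the exact trade-off among privacy, utility, and communication. The one-bit case was solved for fixed $v$ in \cite{ntl}. Finite-sample results for unbiased estimators appear in \cite{pnl,pan}.

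In these works, shared randomness serves to compress. Indeed, \cite[Remark 1]{npl} shows that it cannot improve the PUT when the random variables given to different clients are independent. Results on the order of the error point in the same direction. With sufficiently many clients, neither randomness common to all clients nor interaction changes that order \cite{as,cko,bco,aclst}, although common randomness is known to help in testing \cite{act}.

Communication matters most when the alphabet is large, and there the exact results above do not describe the minimax error. They give an error of order $v/n$. Bassily \cite{bassily} showed that $O(\sqrt{(\ln v)/n})$ is achievable at a fixed privacy budget, and for $v\gg\sqrt n$ the lower bounds of \cite{djw} match this within a logarithmic factor. These bounds leave the leading constant open, and so they do not tell us whether SS is still the best way to collect the data.

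In this paper, we fix the privacy budget and the number of bits per client, and we treat the whole range $\sqrt n\ll v\le e^{o(n)}$ under mean squared error. Our main result is the leading constant of the optimal PUT for schemes with common randomness and for fully interactive schemes. As a baseline, we also derive it for separately shared randomness, the resource used in \cite{npl}. The three constants are different for every privacy budget and every bit budget. For a finite bit budget, in the limit of weak privacy, common randomness is worth a factor of $3$ in the number of clients and interaction is worth a factor of $27/4$.

The gain has a simple source. On a large alphabet, the loss comes from symbols whose probabilities lie below a detection threshold. A block design gives every symbol the same threshold, so the worst distribution puts all of its mass just below it. With common randomness, each symbol can receive a random priority that all clients respect. The thresholds then become random, and no distribution can be tuned to them. With interaction, the priorities can also depend on preliminary estimates.

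Several ingredients come from earlier work. Thresholding and sparse priors follow Donoho and Johnstone \cite{dj}. Our mechanisms build on local hashing \cite{wblj} and staircase mechanisms \cite{kov}. Concentrating later measurements on promising coordinates is the idea behind \cite{hcn,qin}. The converse uses a change of measure in the style of \cite{vh,sc} and an energy-increment argument in the style of \cite{fk}. Its main step compares the true distribution with one in which a few discovered symbols hand their mass to the other discovered symbols.

Section~\ref{sec:form} defines the three classes of schemes, and Section~\ref{sec:pre} collects the basic tools. Section~\ref{sec:main} states the results. Sections~\ref{sec:ach} and~\ref{sec:conv} prove achievability and the converse, Section~\ref{sec:comp} compares the constants, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:form}

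\subsection{Notations}

We write $[1:v]=\{1,\dots,v\}$, $\Delta_v$ for the probability simplex, and $\pt_x$ for the point mass at $x$. Throughout, $\epsilon\in(0,\infty)$ and $b\in\{1,2,\dots\}\cup\{\infty\}$ are fixed, and
\begin{equation}
\theta:=e^\epsilon,\qquad L:=\ln\frac{v}{\sqrt n},\qquad \mu:=\sqrt{\frac{2L}{n}}.
\end{equation}
We work in the regime
\begin{equation}\label{eq:regime}
n\to\infty,\qquad v/\sqrt n\to\infty,\qquad \ln v=o(n).
\end{equation}
Thus $L\to\infty$, $\mu\to0$, $1/n=o(\mu^2)$, and $(\ln v)/n=o(\mu)$. Constants in $O(\cdot)$ depend only on $(\epsilon,b)$. In $o(\cdot)$, auxiliary parameters such as $\eta,\delta,\alpha$ are held fixed, and the convergence is uniform in the unknown distribution and in the symbol.

\subsection{System model}

Client $i\in[1:n]$ holds $X_i\in[1:v]$. The data are i.i.d.\ with an unknown distribution $P\in\Delta_v$. All shared randomness takes finitely many values and is independent of the data.

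\begin{definition}
A channel $Q$ between finite sets is \textbf{admissible} if it has at most $2^b$ outputs and $Q(y|w)\le\theta Q(y|w')$ for all $y,w,w'$. A \textbf{mechanism} draws a random variable $U$ shared with the server and applies an admissible channel selected by $U$. We regard it as one channel whose output includes $U$, and we delete outputs of probability zero.
\end{definition}

\begin{definition}
We consider three classes of schemes.
\begin{itemize}
\item \textbf{Separate randomness.} Each client applies its own mechanism, and the shared variables $U_1,\dots,U_n$ are independent.
\item \textbf{Common randomness.} One random variable $\Omega$ is known to everyone. Each client applies an admissible channel selected by $\Omega$ and its index.
\item \textbf{Interaction.} Each value of $\Omega$ selects a finite binary tree. Every internal node belongs to a client, who broadcasts a bit whose law depends on the node and on its data. A node $z$ is therefore reached with probability $\prod_i f_i(z|X_i)$, where $f_i$ collects the factors due to client $i$. We delete unreachable nodes. We require that no client own more than $b$ nodes on a path, and that $f_i(z|x)\le\theta f_i(z|x')$ for all $i,z,x,x'$.
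\end{itemize}
\end{definition}

The last condition says that the whole transcript is $\epsilon$-differentially private in each client's data. A client may speak many times. Each class contains the previous one. For $b=\infty$, the first class contains all schemes of \cite{npl}. Our bit budget applies to every realization of the randomness, whereas the cost in \cite{npl} is an average.

The server computes an estimate $\hat P$ from the messages and the shared randomness. For $\bullet\in\{\mathrm{sep},\mathrm{com},\mathrm{int}\}$, the \textbf{optimal PUT} is
\begin{equation}
M_n^{\bullet}:=\inf\ \sup_{P\in\Delta_v}\E\|\hat P-P\|_2^2,
\end{equation}
where the infimum is over the corresponding class and all estimators. Euclidean projection onto $\Delta_v$ never increases the error, so we always project the final estimate. The squared error is then at most $2$.

\section{Preliminaries}\label{sec:pre}

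We use the inequalities of Hoeffding and Efron--Stein in their standard forms \cite{blm}.

\subsection{Information of a mechanism}

Let $Q$ be a mechanism with any finite input alphabet $\mathcal W$, and let $\nu,R$ be distributions on $\mathcal W$. Define
\begin{equation}
Q_R(y):=\sum_wR(w)Q(y|w),\qquad V_\nu(y):=\Var_{W\sim\nu}Q(y|W),\qquad F(\nu,R):=\sum_y\frac{V_\nu(y)}{Q_R(y)}.
\end{equation}
The quantity $F$ measures how well the output distinguishes inputs drawn from $\nu$ when the population follows $R$. For $a\in[0,1]$, let
\begin{equation}\label{eq:J}
J(a):=\sup_{Q,\nu,\nu'}F\big(\nu,a\nu+(1-a)\nu'\big),\qquad \psi(a):=J(a)^{-1/2}.
\end{equation}
Thus $J(a)$ is the most information that can be given to a part of the population of mass $a$.

\begin{example}\label{ex:rr}
Let $\theta=3$ and $b=2$, and let $Q$ be randomized response on four symbols, so $Q(y|w)$ is $1/2$ for $y=w$ and $1/6$ otherwise. The uniform $\nu$ gives $F(\nu,\nu)=1/3$. If instead $\nu$ is uniform on $\{1,2,3\}$ and $\nu'=\pt_4$, then $F(\nu,a\nu+(1-a)\nu')=4/(9+6a)$. This exceeds $1/3$ for $a<1/2$.
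\end{example}

Binary randomized response with uniform $\nu$ has $F(\nu,R)\ge c_0:=\tanh^2(\epsilon/2)$ for every $R$.

\begin{lemma}\label{lem:F}
\begin{enumerate}
\item $F$ is concave in $\nu$, convex in $R$, and affine under mixing of mechanisms by shared randomness. Moreover, $0\le F\le\theta^2$ and
\begin{equation}\label{eq:lip}
|F(\nu,R)-F(\nu,R')|\le\theta^2\|Q_R-Q_{R'}\|_1\le\theta^2\|R-R'\|_1.
\end{equation}
\item $J$ is convex, Lipschitz, and strictly decreasing. Also, $c_0\le J\le\theta^2$ and $aJ(a)\le J(1)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The first three properties follow from the definition. The bounds follow from $V_\nu(y)\le\theta^2Q_R(y)Q_{R'}(y)$. Hence $J$ is a supremum of convex $2\theta^2$-Lipschitz functions. For $R=a\nu+(1-a)\nu'$, concavity gives $F(R,R)\ge aF(\nu,R)$, so $aJ(a)\le J(1)$.

For strict monotonicity, take $\nu'=\pt_W$ with $W\sim\nu$, and put $z=(1-a)(Q(y|W)/Q_\nu(y)-1)$. Then $\E z=0$ and $1/(1+z)\ge1-z+z^2/\theta$. Averaging over $W$ and applying Jensen's inequality,
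\[
J(a)\ge\sum_y\frac{V_\nu(y)}{Q_\nu(y)}\left(1+\frac{(1-a)^2V_\nu(y)}{\theta Q_\nu(y)^2}\right)\ge F(\nu,\nu)+\frac{(1-a)^2}{\theta}F(\nu,\nu)^2.
\]
Thus $J(a)>J(1)$ for $a<1$. A convex function with this property is strictly decreasing.
\end{IEEEproof}

\subsection{Hashing and thresholding}

Fix $Q$, and assign to each $x\in[1:v]$ a distribution $\nu_x$ on $\mathcal W$, called its \textbf{type}. The \textbf{hashed mechanism} draws a shared table $W=(W_x)_x$ with independent entries $W_x\sim\nu_x$, and outputs $Y\sim Q(\cdot|W_X)$. Different clients use independent tables. Write
\[
P^{(x)}:=P_x\nu_x+\sum_{x'\ne x}P_{x'}\pt_{W_{x'}}.
\]

\begin{lemma}\label{lem:score}
Let $R$ be a distribution on $\mathcal W$ that may depend on $(W_{x'})_{x'\ne x}$. Put
\[
S:=\frac{Q(Y|W_x)-Q_{\nu_x}(Y)}{Q_R(Y)},\qquad I:=\E F(\nu_x,R).
\]
Then $|S|\le\theta$, $\E S=P_xI$, and
\begin{equation}
\E S^2\le I+\theta^2\Big(2P_x+\E\big\|\E[P^{(x)}|R]-R\big\|_1\Big).
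\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $g=Q(\cdot|W_x)-Q_{\nu_x}$. Given $W$, the law of $Y$ is $Q_{P^{(x)}}+P_xg$. The vector $g$ is centered and independent of $(P^{(x)},R)$, and $\E g(y)^2=V_{\nu_x}(y)$. This gives $\E S=P_xI$ and
\[
\E S^2=\E\sum_y\frac{V_{\nu_x}(y)Q_{P^{(x)}}(y)}{Q_R(y)^2}+P_x\,\E\sum_y\frac{g(y)^3}{Q_R(y)^2}.
\]
Condition on $R$ in the first term, and use $|g|\le\theta Q_R$, $V_{\nu_x}\le\theta^2Q_R^2$, and $\|g\|_1\le2$.
\end{IEEEproof}

The average of $S/I$ over a group of clients is an unbiased estimate of $P_x$. We call it the \textbf{linear estimate} with reference $R$.

The \textbf{pilot estimate} $\tilde P$ is the linear estimate from $\lfloor\eta n\rfloor$ clients, with $Q$ equal to binary randomized response and with uniform types and reference. Its summands are bounded, so Hoeffding's inequality and a union bound give
\begin{equation}\label{eq:pilot}
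\E(\tilde P_x-P_x)^2=O\Big(\frac1{\eta n}\Big)=o(\mu^2),\qquad \E\|\tilde P-P\|_\infty^2=O\Big(\frac{\ln v}{\eta n}\Big)=o(\mu).
\end{equation}

\begin{lemma}\label{lem:thr}
Fix $K\ge1$ and $\eta\in(0,1)$, and let $\sigma\in[1/K,K]$. Let $\bar p$ be the average of between $n/2$ and $n$ i.i.d.\ variables in $[-K,K]$ with mean $p\in[0,1]$. Suppose that $\Var\bar p\le\sigma^2/n$ if $p\le\sqrt\mu$. Then $\hat p:=\bar p\,\one\{\bar p>(1+\eta)\sigma\mu\}$ satisfies, uniformly,
\begin{equation}
\E(\hat p-p)^2\le p^2\,\one\{p\le(1+2\eta)\sigma\mu\}+o(\mu)\,(p+1/v).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $z=\bar p-p$. If $p>(1+2\eta)\sigma\mu$, then $|\hat p-p|\le3|z|/\eta$. In every case, $(\hat p-p)^2\le p^2+z^2\one\{\bar p>(1+\eta)\sigma\mu\}$. Since $\E z^2\le2K^2/n=o(\mu^2)$, the claim holds whenever $p>\eta\sigma\mu/2$.

For the remaining $p$, put $\lambda=(1+\eta/2)\sigma\mu$ and $h=n\mu/\sigma$. Then $h\lambda=(2+\eta)L\ge2$, so $z^2\one\{z>\lambda\}\le\lambda^2e^{h(z-\lambda)}$. The summands are bounded and $h/n\to0$, so
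\[
\ln\E e^{hz}\le(1+o(1))\frac{h^2\sigma^2}{2n}=(1+o(1))L.
\]
Hence $\E z^2\one\{z>\lambda\}\le\lambda^2e^{-(1+\eta-o(1))L}$. This is $o(\mu/v)$ because $\mu e^{-L}=\sqrt{2L}/v$.
\end{IEEEproof}

\section{Optimal Trade-Offs on Large Alphabets}\label{sec:main}

By Lemmas~\ref{lem:score} and~\ref{lem:thr}, a symbol of probability $t\mu$ and information $I$ is detected when $t^2I>1$. An undetected symbol costs $t\mu$ per unit of mass. Common randomness allows the types, and hence $I$, to be random. The next definition describes this choice.

\begin{definition}
A \textbf{profile} consists of a mechanism $Q$ and a random type $\bnu$ taking finitely many values. We denote its mean type by $\bar\nu$. A \textbf{random profile} is a finitely supported distribution over profiles.

Let $\beta=(\beta_0,\dots,\beta_k)$ be a probability vector, where $k\ge0$. Draw a profile, then independent copies $\bnu_0,\dots,\bnu_k$ of its type, and then independent $W_j\sim\bnu_j$. Define the random variable
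\begin{equation}
I_\beta:=\E_W\,F\Big(\bnu_0,\ \beta_0\bar\nu+\sum_{j=1}^k\beta_j\pt_{W_j}\Big),
\end{equation}
where $\E_W$ averages only over the $W_j$. The \textbf{value} of the random profile is
\begin{equation}\label{eq:value}
\sup_{\beta}\ \sup_{t>0}\ \beta_0\,t\,\Pr[t^2I_\beta<1].
\end{equation}
\end{definition}

Here $\beta_1,\dots,\beta_k$ stand for symbols of large probability. They are easy to estimate, but they change the noise seen by the other symbols. The three constants are
\begin{equation}
\ks:=\psi(1),\qquad \kc:=\inf_{\text{random profiles}}\text{value},\qquad \ki:=\max_{0\le a\le1}(1-a)\psi(a).
\end{equation}
They depend only on $(\epsilon,b)$.

\begin{theorem}\label{thm:main}
For fixed $(\epsilon,b)$ and in the regime \eqref{eq:regime},
\[
M_n^{\mathrm{sep}}=(\ks+o(1))\mu,\qquad M_n^{\mathrm{com}}=(\kc+o(1))\mu,\qquad M_n^{\mathrm{int}}=(\ki+o(1))\mu.
\]
The last is achieved by three-round schemes in which each client sends one message.
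\end{theorem}

\begin{theorem}\label{thm:comp}
For every $\epsilon\in(0,\infty)$ and every $b$,
\begin{equation}
\ki<\kc<\ks\qquad\text{and}\qquad \psi(1)/\sqrt3\le\kc\le\psi(1/3).
\end{equation}
For fixed $b<\infty$,
\begin{equation}\label{eq:limit}
\lim_{\epsilon\to\infty}(\ks,\kc,\ki)=\frac1{\sqrt{2^b-1}}\Big(1,\ \frac1{\sqrt3},\ \frac2{3\sqrt3}\Big).
\end{equation}
\end{theorem}

For the two extreme bit budgets, $\psi$ can be computed. The proof is in the appendix.

\begin{proposition}\label{prop:closed}
\begin{enumerate}
\item Let $b=\infty$ and $A_\pm:=1-a+a\theta^{\pm1}$. Then
\begin{equation}\label{eq:psi}
\psi(a)=\begin{cases}(\sqrt{A_+}+\sqrt{A_-})/\sinh\epsilon&\text{if }A_-\le4/(1+\theta),\\ (\sqrt{A_+}+\sqrt{1+\theta})/(\theta-1)&\text{otherwise.}\end{cases}
\end{equation}
Consequently $\ks=1/\sinh(\epsilon/2)$. With $x_*:=\max\{1,(\sqrt{1+4\theta}-\sqrt{1+\theta})/3\}$,
\begin{equation}\label{eq:kint}
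\ki=\begin{cases}2/\sinh\epsilon&\text{if }\theta\le3,\\ (\theta-x_*^2)(\sqrt{1+\theta}+x_*)/(\theta-1)^2&\text{if }\theta>3.\end{cases}
\end{equation}
\item Let $b=1$ and $\chi:=\theta/(\theta-1)^2$. Then
\[
\psi(a)^2=a^2+\big(\sqrt\chi+\sqrt{\chi+a(1-a)}\big)^2.
\]
If $\epsilon\le2\ln(1+\sqrt2)$, then $\ki=1/\sinh(\epsilon/2)$.
\end{enumerate}
\end{proposition}

For $b=\infty$, the ratio $\ki/\ks$ equals $1/\cosh(\epsilon/2)$ when $\epsilon\le\ln3$ and tends to $16/27$ as $\epsilon\to\infty$. For $\epsilon\le2\ln(1+\sqrt2)$, one bit with interaction has the same constant as unlimited communication with separate randomness. In the setting of Example~\ref{ex:rr}, we obtain $\ki=3/2<\kc\le\sqrt{11}/2<\ks=\sqrt3$.

\begin{remark}
The unbiased estimator of a block design scheme \cite{pnl} averages $(T-q)/(p-q)$, where $T$ is Bernoulli with mean $q+P_x(p-q)$. For the optimal block size, $p\to1/2$ and $q\to1/(1+\theta)$ as $v\to\infty$. The variance at small $P_x$ therefore tends to $1/\sinh^2(\epsilon/2)$. By Lemma~\ref{lem:thr}, SS and its resolutions in \cite{npl} attain $\ks$ for $b=\infty$ after thresholding. By Theorems~\ref{thm:main} and~\ref{thm:comp}, no estimator applied to them attains $\kc$.
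\end{remark}

\section{Optimal Schemes}\label{sec:ach}

We prove the upper bounds of Theorem~\ref{thm:main}. Each construction has a small parameter $\eta$, which tends to zero after $n\to\infty$.

\subsection{Scheme with separate randomness}

Choose $(Q,\nu)$ with $F(\nu,\nu)\ge(1-\eta)J(1)$. Give every symbol the type $\nu$, and use the reference $R=\nu=\E P^{(x)}$. By Lemma~\ref{lem:score}, Lemma~\ref{lem:thr} applies to each linear estimate with $\sigma=\psi(1)+O(\eta)$. Summing over $x$ bounds the loss by $(1+2\eta)\sigma\mu+o(\mu)$, as required.

\subsection{Scheme with common randomness}

We first describe the \textbf{$\eta$-regularization} of a profile. Append to the input an independent bit that is uniform under every type. With probability $\eta$, apply binary randomized response to this bit, and otherwise apply $Q$ to the original input. For the new profile, $F(\bnu,R)\ge\eta c_0$ for all $R$, and its information $I_\beta^\eta$ satisfies
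\begin{equation}\label{eq:reg}
I_\beta^\eta\ge(1-\eta)I_\beta+\eta c_0.
\end{equation}
The value thus grows by a factor of at most $(1-\eta)^{-1/2}$. It suffices to achieve the loss $(1+O(\eta))\kappa\mu+o(\mu)$ for a regularized random profile of value $\kappa$.

A group of $\lfloor\eta n\rfloor$ clients provides the pilot estimate. Independently, the common randomness selects a profile and i.i.d.\ types $\nu_x$, $x\in[1:v]$, distributed as $\bnu$. All remaining clients use the hashed mechanism with these types. The pilot is used only by the server, so the scheme is non-interactive.

Let $\check P$ be a point of $\Delta_v$ nearest to $\tilde P$ in the sup norm. For symbol $x$, the server uses the reference $R_x=\check P^{(x)}$ and computes $I_x=\E_WF(\nu_x,R_x)\ge\eta c_0$. It thresholds the linear estimate as in Lemma~\ref{lem:thr}, with
\[
\sigma_x^2=\frac{1+\eta}{(1-\eta)I_x}.
\]

To analyze the scheme, define $Z(g):=\E_W\|\sum_xg_x(\pt_{W_x}-\bar\nu)\|_1$ for $g\in\mathbb R^v$. Given only the profile, the $W_x$ are i.i.d.\ with law $\bar\nu$. Each coordinate of the sum then has fourth moment at most $3\|g\|_2^4$. Hence
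\begin{equation}\label{eq:Z}
\E Z(g)^4\le3m^4\|g\|_2^4,
\end{equation}
where $m$ is the largest input alphabet size in the random profile.

Fix $\delta>0$ sufficiently small in terms of $\eta$. We have $\|\check P-P\|_2^2\le2\|\check P-P\|_\infty\le4\|\tilde P-P\|_\infty$. By \eqref{eq:pilot}, \eqref{eq:Z}, and Markov's inequality, the event
\[
\mathcal E:=\{Z(\check P-P)+2\|\check P-P\|_\infty\le\delta\}
\]
fails with probability $o(\mu)$. The entries of $\check P-P$ sum to zero, so on $\mathcal E$ we have $\E_W\|P^{(x)}-R_x\|_1\le\delta$ for all $x$. Condition on the pilot, the profile, and the types. On $\mathcal E$, Lemma~\ref{lem:score} verifies the variance condition of Lemma~\ref{lem:thr}. The loss is therefore at most
\begin{equation}\label{eq:comloss}
\sum_xP_x^2\Pr\big[\mathcal E,\ P_x\le(1+2\eta)\sigma_x\mu\big]+o(\mu).
\end{equation}

Let $\mathcal H=\{x:P_x>\sqrt\mu\}$. Let $\beta_1,\dots,\beta_k$ be the probabilities of its elements, and let $\beta_0=P(\mathcal H^c)$. The $\sigma_x$ are bounded, so only symbols outside $\mathcal H$ with bounded $P_x/\mu$ contribute to \eqref{eq:comloss}. For $x\notin\mathcal H$, the variable
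\[
I_x^*:=\E_WF\Big(\nu_x,\ \beta_0\bar\nu+\sum_{x'\in\mathcal H}P_{x'}\pt_{W_{x'}}\Big)
\]
has the law of $I_\beta^\eta$. By \eqref{eq:Z}, $Z(P\one_{\mathcal H^c})\le\delta$ except with probability $o(1)$, and the exception adds $o(\mu)$ to \eqref{eq:comloss}. When this inequality and $\mathcal E$ both hold, \eqref{eq:lip} gives
\[
|I_x-I_x^*|\le2\theta^2(\delta+P_x)\le\eta I_x.
\]
The event in \eqref{eq:comloss} then implies $t_x^2I_x^*<1$, where $t_x=P_x/((1+K\eta)\mu)$ and $K$ is an absolute constant. For $P_x>0$, this has probability at most $\kappa/(\beta_0t_x)$ by \eqref{eq:value}. The loss is thus at most
\[
\sum_{x\notin\mathcal H,\ P_x>0}\frac{P_x(1+K\eta)\kappa\mu}{\beta_0}+o(\mu)\le(1+K\eta)\kappa\mu+o(\mu).
\]

\subsection{Scheme with interaction}

Let $1/\eta$ be an integer. For each $a\in\{0,\eta,\dots,1\}$, fix a triple $(Q,\nu,\nu')$ attaining at least $(1-\eta)J(a)$ in \eqref{eq:J}. Let $K=O(1)$ be a constant chosen below.

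\emph{Round 1.} Compute the pilot estimate and the sets $\mathcal S_a=\{x:\tilde P_x\ge(\psi(a)+K\eta)\mu\}$. They shrink as $a$ grows.

\emph{Round 2.} Divide another $\lfloor\eta n\rfloor$ clients evenly among the grid points. Estimate each $P(\mathcal S_a)$ by binary randomized response, and clip the estimate $m_a$ to $[0,1]$. Let $\hat a$ be the largest grid point with $m_{\hat a}\ge\hat a$, and let $a^+=\min\{\hat a+\eta,1\}$. Since $m_{a^+}\le\hat a+\eta$, some $\pi\in[0,1]$ satisfies $|\pi m_{\hat a}+(1-\pi)m_{a^+}-\hat a|\le\eta$. Form $\mathcal G$ from $\mathcal S_{a^+}$ by adding each element of $\mathcal S_{\hat a}\setminus\mathcal S_{a^+}$ independently with probability $\pi$.

\emph{Round 3.} The remaining clients use the triple for $\hat a$, with type $\nu$ on $\mathcal G$ and type $\nu'$ elsewhere. For $x\in\mathcal G$, the server thresholds the linear estimate with reference $R=\hat a\nu+(1-\hat a)\nu'$. For $x\notin\mathcal G$, it outputs zero.

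We first show that
\begin{equation}\label{eq:mass}
|P(\mathcal G)-\hat a|\le3\eta
\end{equation}
except with probability $o(\mu)$. All the $m_a$ are accurate within $\eta$ except with probability exponentially small in $n$. In that case, the conditional mean of $P(\mathcal G)$ is within $2\eta$ of $\hat a$. Every element of $\mathcal S_{\hat a}\setminus\mathcal S_{a^+}$ has probability at most $p_*=O(\mu)+\|\tilde P-P\|_\infty$. By Hoeffding's inequality, a further deviation of $\eta$ has conditional probability at most $2e^{-2\eta^2/p_*}\le p_*^2/\eta^4$. The mean of this bound is $o(\mu)$ by \eqref{eq:pilot}.

Condition on the first two rounds, and assume \eqref{eq:mass}. Then $\|\E P^{(x)}-R\|_1\le6\eta$, so Lemma~\ref{lem:thr} applies on $\mathcal G$ with $\sigma=\psi(\hat a)+O(\eta)$. Choose $K$ so that $(1+2\eta)\sigma\le\psi(\hat a)+(K-1)\eta$. If $x\in\mathcal G$ and $P_x\le(1+2\eta)\sigma\mu$, then $P_x=O(\mu)$ and $\tilde P_x-P_x\ge\eta\mu$. The latter event has probability $o(1)$ by \eqref{eq:pilot}. Hence the symbols in $\mathcal G$ contribute $o(\mu)$ to the expected loss.

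The other symbols lie outside $\mathcal S_{a^+}$, so
\[
\sum_{x\notin\mathcal G}P_x^2\le(1-\hat a+3\eta)\big(\psi(a^+)+K\eta\big)\mu+\sum_xP_x|\tilde P_x-P_x|.
\]
The first term is at most $(\ki+O(\eta))\mu$ because $\psi$ is Lipschitz. The second has mean $o(\mu)$ by \eqref{eq:pilot}. This completes the upper bounds.

\section{Converse}\label{sec:conv}

\subsection{Information needed to discover symbols}

The first lemma shows that repeated interaction does not increase the information available about a fixed part of the population.

\begin{lemma}\label{lem:tensor}
Fix a protocol tree and distributions $P\ge a\nu$. For a positive vector $f$, let $\Phi(f):=\Var_\nu(f)/\langle P,f\rangle^2$. If $Z$ is the leaf reached under $P$, then for every $\delta>0$,
\[
\Pr\Big[\frac1n\sum_i\Phi(f_i(Z|\cdot))>J(a)+\delta\Big]\le e^{-2n\delta^2/\theta^4}.
\]
\end{lemma}

\begin{IEEEproof}
Fix $\lambda>0$. At a node $z$, write $f=f_i(z|\cdot)$, and suppose that client $i$ has sent $b'$ bits. Define
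\[
g_i(z):=\sup_T\sum_y\frac{\langle P,fT_y\rangle}{\langle P,f\rangle}\,e^{\lambda\Phi(fT_y)},\qquad T_y:=T(y|\cdot).
\]
The supremum is over channels $T$ with at most $2^{b-b'}$ outputs such that each entrywise product $fT_y$ is positive and has ratios at most $\theta$.

If client $i$ owns $z$, a child $z'$ is reached with conditional probability $\langle P,f_i(z'|\cdot)\rangle/\langle P,f\rangle$. The bit sent at $z$, followed by a feasible channel at each child, is a feasible channel at $z$. Hence $\E[g_i(z')\mid z]\le g_i(z)$, while the other $g_j$ do not change. So $\prod_ig_i$ is a supermartingale along the protocol.

At a leaf, the trivial channel gives $g_i\ge e^{\lambda\Phi(f_i)}$. At the root, every feasible $T$ is admissible. Under such a $T$, the variable $\Phi$ lies in $[0,\theta^2]$ and has mean $F(\nu,P)\le J(a)$. Hoeffding's lemma gives $g_i\le\exp(\lambda J(a)+\lambda^2\theta^4/8)$ there. Apply Markov's inequality with $\lambda=4\delta/\theta^4$.
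\end{IEEEproof}

Fix $\alpha\in(0,1)$. We use priors of the form
\begin{equation}\label{eq:prior}
P=B+w\sum_{j=1}^s\pt_{\xi_j},\qquad w=t\mu,\qquad \alpha\le t\le1/\alpha,\qquad \alpha\le sw\le1.
\end{equation}
Here $B\ge0$ is a fixed vector of mass $1-sw$, and the $\xi_j$ are i.i.d.\ uniform on a set $\mathcal V$ with $|\mathcal V|\ge\alpha v$. Note that $s\to\infty$ and $s=o(n)$.

Let $\Lambda=\{x:\hat P_x-B_x>\alpha w\}$, and call the index $j$ \textbf{discovered} if $\xi_j\in\Lambda$. Then
\begin{equation}\label{eq:miss}
\|\hat P-P\|_2^2\ge(1-\alpha)^2w^2\,\big|\{j:\xi_j\notin\Lambda\}\big|.
\end{equation}
This holds even if some $\xi_j$ coincide, since $(m-\alpha)^2\ge m(1-\alpha)^2$ for $m\ge1$. For $D\subset[1:s]$, let $\nu_D$ be the empirical distribution of $(\xi_j)_{j\in D}$.

\begin{lemma}\label{lem:core}
Consider either of the following situations.
\begin{enumerate}
\item The clients follow a fixed protocol tree. Put $\Gamma_D=J(w|D|)$.
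\item The clients independently apply fixed mechanisms. Let $Q$ be their uniform mixture, with the client's index included in the output, and put $\Gamma_D=F(\nu_D,P)$.
\end{enumerate}
With probability $1-o(1)$, every set $D$ of at least $\alpha s$ discovered indices satisfies $t^2\Gamma_D\ge1-\alpha$. The $o(1)$ is uniform over schemes and over priors \eqref{eq:prior}.
\end{lemma}

\begin{IEEEproof}
In both situations, the transcript $Z$ has a law of the form $\prod_i\langle P,f_i(z|\cdot)\rangle$. Put $r_i=f_i(Z|\cdot)/\langle P,f_i(Z|\cdot)\rangle$, whose entries lie in $[1/\theta,\theta]$. Fix $\delta>0$ small in terms of $\alpha$.

Given the $\xi_j$, apply Lemma~\ref{lem:tensor} in the first situation and Hoeffding's inequality in the second. A union bound over the $2^s=e^{o(n)}$ sets $D$ shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:upper}
\frac1n\sum_i\Var_{\nu_D}(r_i)\le\Gamma_D+\delta\qquad\text{for all nonempty }D.
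\end{equation}

Next, fix $A\subset D$ with $|D|=d\ge\alpha s$ and $|A|=\ell=\lceil\delta d\rceil$. Move the mass of the indices in $A$ to those in $D\setminus A$, obtaining
\[
P_{A,D}:=P+wd\,(\nu_{D\setminus A}-\nu_D).
\]
This distribution does not depend on $(\xi_j)_{j\in A}$. The log-likelihood ratio of the transcript between $P$ and $P_{A,D}$ is
\[
\mathcal L_{A,D}=-\sum_i\ln(1+u_i),\qquad u_i=wd\,\langle\nu_{D\setminus A}-\nu_D,r_i\rangle.
\]
Since $\hat P\in\Delta_v$, we have $|\Lambda|/|\mathcal V|\le1/(\alpha^3\mu v)\le e^{-L}$ for large $n$. If the data are drawn from $P_{A,D}$, then $\Lambda$ is independent of $(\xi_j)_{j\in A}$. Changing measure gives
\[
\Pr\big[\text{all of }A\text{ is discovered},\ \mathcal L_{A,D}\le(1-\delta)\ell L\big]\le e^{(1-\delta)\ell L}e^{-\ell L}\le e^{-\delta^2\alpha sL}.
\]
There are at most $3^s$ pairs $(A,D)$, and $L\to\infty$. So with probability $1-o(1)$, every such pair with $D$ discovered satisfies
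\begin{equation}\label{eq:lower}
\mathcal L_{A,D}>(1-\delta)\ell L.
\end{equation}

Now fix an outcome for which \eqref{eq:upper} and \eqref{eq:lower} hold. Fix a discovered $D$, and average over a uniform $\ell$-subset $A\subset D$. For large $n$, we have $|u_i|\le w\ell\theta\le2\delta\theta$. The formulas for sampling without replacement give
\[
\E_Au_i=0,\qquad \E_Au_i^2=\frac{w^2d^2\ell}{(d-\ell)(d-1)}\Var_{\nu_D}(r_i).
\]
Use $-\ln(1+u_i)\le-u_i+(1+O(\delta))u_i^2/2$ and $nw^2/2=t^2L$. We get
\[
(1-\delta)\ell L\le\E_A\mathcal L_{A,D}\le(1+O(\delta))\,\ell L\,t^2(\Gamma_D+\delta).
\]
For small enough $\delta$, this implies $t^2\Gamma_D\ge1-\alpha$.
\end{IEEEproof}

\subsection{Converse for interaction}

Fix $a,\eta\in(0,1)$ and a small $\alpha<\min\{a,\eta\}$. Take $B=0$, $\mathcal V=[1:v]$, $s=\lceil1/((1-\eta)\psi(a)\mu)\rceil$, and $w=1/s$. Every $D$ with $|D|\ge as$ has $t^2J(w|D|)\le(1-\eta)^2<1-\alpha$. By Lemma~\ref{lem:core}, for each value of $\Omega$, fewer than $as$ indices are discovered with probability $1-o(1)$. Then \eqref{eq:miss} gives
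\[
M_n^{\mathrm{int}}\ge(1-o(1))(1-\alpha)^2(1-\eta)(1-a)\psi(a)\mu.
\]
Let $\alpha,\eta\to0$ and take the supremum over $a$. This proves $M_n^{\mathrm{int}}\ge(\ki-o(1))\mu$.

\subsection{Extracting types from a non-interactive scheme}

An arbitrary scheme does not come with types. We obtain them by partitioning the alphabet into cells. For a given partition, let $\nu_x$ be the uniform distribution on the cell of $x$.

\begin{corollary}\label{cor:cells}
In the second situation of Lemma~\ref{lem:core}, partition $\mathcal V$ into at most $N$ cells, where $N$ is fixed. Let $R=\E P$ and
\[
G(x):=\sum_y\frac{(Q(y|x)-Q_{\nu_x}(y))^2}{Q_R(y)}.
\]
Then, uniformly,
\[
\E\|\hat P-P\|_2^2\ge(1-\alpha)^2sw^2\Big(\Pr[t^2G(\xi_1)\le1-\alpha]-\alpha-o(1)\Big).
\]
\end{corollary}

\begin{IEEEproof}
Apply Lemma~\ref{lem:core} and \eqref{eq:miss} with $\alpha'=\alpha/(2N)$ in place of $\alpha$. Call $j$ weak if $t^2G(\xi_j)\le1-\alpha$. Suppose that $D$ consists of weak indices whose symbols lie in one cell. A variance is at most the mean squared distance to any constant, so $t^2F(\nu_D,R)\le1-\alpha$. Independence of the $\xi_j$ gives $\E\|Q_P-Q_R\|_1\le\theta/\sqrt s$. By \eqref{eq:lip}, with probability $1-o(1)$ all such $D$ satisfy $t^2F(\nu_D,P)<1-\alpha'$. Hence, with probability $1-o(1)$, each cell has fewer than $\alpha's$ discovered weak indices. Sum over the cells and use \eqref{eq:miss}.
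\end{IEEEproof}

Let $\bar\nu$ be uniform on $[1:v]$, and put $z_x(y)=Q(y|x)/Q_{\bar\nu}(y)\in[1/\theta,\theta]$. Call a cell $\mathcal C$ \textbf{$\delta$-regular} if, for every family of $1$-Lipschitz functions $\phi_y$ on $[1/\theta,\theta]$,
\begin{equation}\label{eq:regular}
\Var_{x\sim\mathrm{Unif}(\mathcal C)}\Big(\sum_yQ_{\bar\nu}(y)\phi_y(z_x(y))\Big)\le\delta.
\end{equation}
On an arbitrary cell, this variance is at most $\theta^2$.

\begin{lemma}\label{lem:regularity}
For each $\delta>0$ there is $N=N(\delta,\epsilon)$ with the following property. Every mechanism on $[1:v]$ has a partition into at most $N$ cells such that all but $\delta v$ symbols lie in $\delta$-regular cells.
\end{lemma}

\begin{IEEEproof}
Work in $L^2$ of the product of $Q_{\bar\nu}$ and Lebesgue measure on $[1/\theta,\theta]$. The function $f_x(y,u)=\one\{u\le z_x(y)\}$ has norm at most $1$. Let $\bar f_{\mathcal C}$ be its average over $\mathcal C$. Define the energy of a partition as $\sum_{\mathcal C}(|\mathcal C|/v)\|\bar f_{\mathcal C}\|^2\in[0,1]$.

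Suppose that $\mathcal C$ violates \eqref{eq:regular}. The centered sum is $h(x)=\langle f_x-\bar f_{\mathcal C},g\rangle$, where $g(y,u)=\phi_y'(u)$ and $\|g\|^2\le\theta$. Since $|h|\le\theta$ and $\E h^2>\delta$, we have $\E\max\{h,0\}>\delta/(2\theta)$. Let $\mathcal C_+=\{x\in\mathcal C:h(x)>0\}$. By Cauchy--Schwarz,
\[
\frac{|\mathcal C_+|}{|\mathcal C|}\,\|\bar f_{\mathcal C_+}-\bar f_{\mathcal C}\|\ge\frac{\delta}{2\theta^{3/2}}.
\]
Splitting off $\mathcal C_+$ therefore raises the energy by at least $(|\mathcal C|/v)\delta^2/(4\theta^3)$.

Start from one cell. While the irregular cells contain more than $\delta v$ symbols, split all of them. Each step at most doubles the number of cells, and there are at most $4\theta^3/\delta^3$ steps.
\end{IEEEproof}

\subsection{Converse for separate randomness}

Fix small $\eta$ and $\delta$. Apply Lemma~\ref{lem:regularity} to the uniform mixture $Q$ of the clients' mechanisms. Let $\mathcal V$ be a regular cell of size at least $v/(2N)$, and let $\nu$ be uniform on it. Take $B=0$, $s=\lceil1/((1-\eta)\psi(1)\mu)\rceil$, and $w=1/s$, with $\mathcal V$ as the only cell.

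Then $\E G(\xi_1)=F(\nu,\nu)\le J(1)$, so $t^2\E G(\xi_1)\le(1-\eta)^2$. Also, $G$ has the form in \eqref{eq:regular} with Lipschitz constant at most $2\theta^2$, so $\Var G(\xi_1)=O(\delta)$. Chebyshev's inequality gives
\[
\Pr[t^2G(\xi_1)\le1-\eta]\ge1-O(\delta/\eta^2).
\]
Apply Corollary~\ref{cor:cells}, and let $\alpha$, $\delta$, and $\eta$ tend to zero in this order. This proves $M_n^{\mathrm{sep}}\ge(\ks-o(1))\mu$.

\subsection{Converse for common randomness}

Note that $1/\theta\le\kc\le c_0^{-1/2}$. Fix a small $\eta$, and then $\delta$ small in terms of $\eta$. For each value of $\Omega$, apply Lemma~\ref{lem:regularity} to the uniform mixture $Q$ of the clients' channels. Let $\bnu=\nu_\xi$ for a uniform symbol $\xi$. This defines a random profile whose mean type is uniform.

Its $\eta$-regularization has value at least $\kc$. By \eqref{eq:reg}, there are $\beta$ and $t_0$ such that
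\begin{equation}\label{eq:witness}
\beta_0t_0\Pr\big[t_0^2((1-\eta)I_\beta+\eta c_0)<1\big]\ge(1-\eta)\kc.
\end{equation}
They depend on the scheme but not on the realization of $\Omega$. Inequality \eqref{eq:witness} forces $t_0\le(\eta c_0)^{-1/2}$. It therefore also bounds $t_0$ and $\beta_0$ below in terms of $\eta$ and $\epsilon$.

Put $s=\lceil\beta_0/((1-\eta)t_0\mu)\rceil$, $w=\beta_0/s$, and $t=w/\mu$. Then $t\le(1-\eta)t_0$ and $t=(1-\eta-o(1))t_0$. For large $n$,
\begin{equation}\label{eq:witness2}
\beta_0t\Pr[t^2I_\beta<1-\eta]\ge(1-3\eta)\kc.
\end{equation}
Draw independent uniform symbols $\zeta_1,\dots,\zeta_k$. Use the prior \eqref{eq:prior} with $\mathcal V=[1:v]$ and $B=\sum_{j\ge1}\beta_j\pt_{\zeta_j}$. Given $\Omega$ and the $\zeta_j$, the function in Corollary~\ref{cor:cells} is
\[
G(x)=\sum_yQ_{\bar\nu}(y)\,\frac{\big(z_x(y)-\E_{x'\sim\nu_x}z_{x'}(y)\big)^2}{\beta_0+\sum_{j\ge1}\beta_jz_{\zeta_j}(y)}.
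\]

Now condition only on $\Omega$ and on the cells of $\xi_1,\zeta_1,\dots,\zeta_k$. These symbols are then independent and uniform in their cells, so the conditional mean of $G(\xi_1)$ is exactly $I_\beta$. The fraction above is $2\theta^2$-Lipschitz in $z_x(y)$ and $\beta_j\theta^4$-Lipschitz in $z_{\zeta_j}(y)$. Each of the symbols lies in an irregular cell with probability at most $\delta$. The Efron--Stein inequality and \eqref{eq:regular} give
\[
\E\big(G(\xi_1)-I_\beta\big)^2\le\Big(4\theta^4+\theta^8\sum_{j\ge1}\beta_j^2\Big)(\delta+\theta^2\delta)=O(\delta),
\]
uniformly in $k$. Since $\delta$ is small in terms of $\eta$, \eqref{eq:witness2} implies
\[
\beta_0t\Pr[t^2G(\xi_1)\le1-\eta/2]\ge(1-4\eta)\kc.
\]
Apply Corollary~\ref{cor:cells} given $\Omega$ and the $\zeta_j$, and then average. Since $sw^2=\beta_0t\mu$, letting $\alpha\to0$ and then $\eta\to0$ gives $M_n^{\mathrm{com}}\ge(\kc-o(1))\mu$. This completes the proof of Theorem~\ref{thm:main}.

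\section{Comparison of the Three Constants}\label{sec:comp}

To separate common randomness from interaction, we need one more fact. A mechanism that is nearly optimal for one part of the population gives almost no information about the rest. The proof is in the appendix.

\begin{lemma}\label{lem:rigid}
For $a\in[0,1)$ and $\sigma>0$, there is $K$ such that all $(Q,\nu,\nu')$, with $R=a\nu+(1-a)\nu'$, satisfy
\[
F(\nu',R)\le\sigma+K\big(J(a)-F(\nu,R)\big).
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:comp}]
\emph{Upper bound on $\kc$.} Let $T$ be uniform on $\{(j/N)^2:j\in[1:N]\}$, and let $a=\E T$. Then $\Pr[T<u]\le\sqrt u$ for all $u>0$. Choose $(Q,\nu,\nu')$ nearly optimal for $J(a)$, and use the random type $\bnu=T\nu+(1-T)\nu'$. Its mean is $R=a\nu+(1-a)\nu'$.

For any $\beta$, write $R'=\beta_0R+\sum_{j\ge1}\beta_j\pt_{W_j}$, so that $\E R'=R$. By concavity, $I_\beta\ge T_0\Xi$, where $T_0$ is the copy of $T$ defining $\bnu_0$ and $\Xi=\E_WF(\nu,R')$ is independent of $T_0$. Cauchy--Schwarz gives
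\[
\frac{F(\nu,R)^2}{F(\nu,R')}\le\sum_y\frac{V_\nu(y)Q_{R'}(y)}{Q_R(y)^2},
\]
and the right side has mean $F(\nu,R)$. By Jensen's inequality,
\[
t\Pr[t^2I_\beta<1]\le\E\,\Xi^{-1/2}\le\big(\E[1/F(\nu,R')]\big)^{1/2}\le F(\nu,R)^{-1/2}.
\]
Hence $\kc\le\psi(a)$. Letting $N\to\infty$ gives $\kc\le\psi(1/3)$, which is less than $\psi(1)=\ks$ by Lemma~\ref{lem:F}.

\emph{Lower bound on $\kc$.} From now on, take $k=0$ and write $I=F(\bnu,\bar\nu)$. Concavity gives $\E I\le J(1)$. A random profile of value $\kappa$ has $\Pr[I<u]\le\kappa\sqrt u$. Therefore
\[
J(1)\ge\int_0^{\kappa^{-2}}(1-\kappa\sqrt u)\,du=\frac1{3\kappa^2},
\]
and so $\kc\ge\psi(1)/\sqrt3$.

\emph{Separation from $\ki$.} Let $a<1$ attain the maximum defining $\ki$, and suppose that $\kc\le\ki$. For $\delta\in(0,1)$, choose a random profile of value at most $(1+\delta)\ki$. Let $\pi(t)=\Pr[t^2I\ge1\mid\text{profile}]$. Then
\begin{equation}\label{eq:pi}
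\E[1-\pi(t)]\le(1+\delta)\ki/t\qquad\text{for all }t>0.
\end{equation}
For $t_1=(1+\delta)^2\psi(a)$, this gives $\E\pi(t_1)\ge a+(1-a)\delta/2$.

For a profile with $\pi(t_1)>a$, let $\nu$ be the conditional mean of $\bnu$ given $t_1^2I\ge1$. Then $\bar\nu\ge\pi(t_1)\nu$, and concavity gives
\begin{equation}\label{eq:near}
J(\pi(t_1))\ge F(\nu,\bar\nu)\ge t_1^{-2}\ge(1-4\delta)J(a).
\end{equation}
Convexity of $J$ gives $J(\pi(t_1))\le J(a)-(\pi(t_1)-a)(J(a)-J(1))$. So $\pi(t_1)\le a+O(\delta)$ for every profile. Comparing with the mean, we get $\Pr[\pi(t_1)>a]\ge c$ for some $c>0$ independent of $\delta$.

By \eqref{eq:pi} and Markov's inequality, there is $t_2$ independent of $\delta$ such that $\Pr[1-\pi(t_2)>(1-a)/2]<c$. Hence some profile has both $\pi(t_1)>a$ and $1-\pi(t_2)\le(1-a)/2$. For this profile, write $\bar\nu=a\nu+(1-a)\nu'$. The distribution $\nu'$ is a mixture of types, in which those with $t_2^2I<1$ have weight at most $1/2$. Thus $F(\nu',\bar\nu)\ge1/(2t_2^2)$. For small $\delta$, this and \eqref{eq:near} contradict Lemma~\ref{lem:rigid} with $\sigma=1/(4t_2^2)$. Therefore $\ki<\kc$.

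\emph{The limit.} Let $m=2^b$. An admissible channel has $V_\nu\le Q_\nu(1-Q_\nu)$, so $aJ(a)\le J(1)\le m-1$. Conversely, use $m$-ary randomized response with $\nu'=\pt_m$. Let $\nu$ give probability $\rho\in(0,1/m)$ to each of the first $m-1$ inputs. For $a>0$, we get $\liminf_{\epsilon\to\infty}J(a)\ge(m-1)(1-\rho)/a$. Letting $\rho\to0$ shows that $\psi(a)\to\sqrt{a/(m-1)}$. The convergence is uniform on $[0,1]$ by monotonicity. The two bounds on $\kc$ then have the same limit, and $\max_a(1-a)\sqrt a=2/(3\sqrt3)$. This proves \eqref{eq:limit}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

For fixed privacy and bit budgets and $\sqrt n\ll v\le e^{o(n)}$, we determined the leading constant of the minimax mean squared error with separate randomness, common randomness, and full interaction. Each added resource strictly lowers the constant. Treating all symbols equally, as block designs do, is optimal only in the first class.

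Three questions remain. Our formula for $\kc$ has no cardinality bound, and we have no closed form for it at finite $\epsilon$. The results do not cover $v\asymp\sqrt n$ or privacy budgets that vary with $n$. Finally, our schemes use long random tables, and it would be useful to reach the same constants with short seeds and fast decoding.

\appendix

\begin{IEEEproof}[Proof of Proposition~\ref{prop:closed}]
Put $\gamma=\theta-1$.

\emph{Unlimited communication.} For $0<c\le m,m'\le\theta c$, let
\[
p=am+(1-a)m',\qquad H(c,m,m')=\frac{(m-c)(\theta c-m)}{p}.
\]
A variable in $[c,\theta c]$ with mean $m$ has variance at most $(m-c)(\theta c-m)$. So the term of $F$ for output $y$ is at most $H$ evaluated at $c=\min_wQ(y|w)$, $m=Q_\nu(y)$, and $m'=Q_{\nu'}(y)$.

The function $H$ is homogeneous of degree one and convex in $m'$. Normalize $p=1$ and put $u=m-m'$, so that $m=1+(1-a)u$ and $m'=1-au$. The endpoint cases $m'=c$ and $m'=\theta c$ give the two arcs
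\[
H=u(\gamma-A_+u)\ \text{ on }\Big[0,\frac\gamma{A_+}\Big],\qquad H=|u|\Big(\frac\gamma\theta-A_-|u|\Big)\ \text{ on }\Big[-\frac\gamma{\theta A_-},0\Big].
\]
Let $j^2$, with $j>0$, be the value of their concave envelope at zero, and let $j^2+\lambda u$ be a supporting line. By homogeneity and convexity in $m'$,
\begin{equation}\label{eq:dual}
H(c,m,m')\le j^2p+\lambda(m-m')
\end{equation}
throughout the domain. Summing over outputs gives $J(a)\le j^2$.

Conversely, there are two points $(c_i,m_i,m_i')$ on the arcs and probabilities $\pi_i$ with $\sum_i\pi_iu_i=0$ and $\sum_i\pi_iH_i=j^2$. Choose $g_i:\mathbb Z_N\to[c_i,\theta c_i]$ with mean $m_i$ and with all but at most one of its values at the endpoints. Define a channel on $\mathbb Z_N\cup\{*\}$ by cyclic shifts:
\[
Q((i,r)|w)=\frac{\pi_ig_i(w+r)}N,\qquad Q((i,r)|*)=\frac{\pi_im_i'}N,\qquad r\in\mathbb Z_N.
\]
Its rows sum to one, and it is admissible. With $\nu$ uniform on $\mathbb Z_N$ and $\nu'=\pt_*$, its information tends to $j^2$ as $N\to\infty$. So $J(a)=j^2$.

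Eliminating $\lambda$ from the condition that a line lie above both arcs shows that $j$ is the unique positive solution of
\begin{equation}\label{eq:j}
\min_{0<u\le\gamma/A_+}\Big(A_+u+\frac{j^2}u\Big)+\min_{0<u\le\gamma/(\theta A_-)}\Big(A_-u+\frac{j^2}u\Big)=\gamma+\frac\gamma\theta=2\sinh\epsilon.
\end{equation}
Note that $A_++\theta A_-=1+\theta$ and $A_+\le\theta^2A_-$.

If $A_-\le4/(1+\theta)$, then $\gamma^2A_-\le4A_+$. The number $j=\sinh\epsilon/(\sqrt{A_+}+\sqrt{A_-})$ therefore satisfies $j\le\gamma/(\theta\sqrt{A_-})\le\gamma/\sqrt{A_+}$. The two minima equal $2j\sqrt{A_\pm}$, and \eqref{eq:j} holds.

Otherwise, $A_+\le\gamma^2/(1+\theta)$, and $j=\gamma/(\sqrt{1+\theta}+\sqrt{A_+})$ lies between $\gamma/(\theta\sqrt{A_-})$ and $\gamma/\sqrt{A_+}$. The second minimum is now attained at the endpoint. Equation \eqref{eq:j} becomes $(1+\theta)j^2=(\gamma-j\sqrt{A_+})^2$, which holds. This proves \eqref{eq:psi}.

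In the first case of \eqref{eq:psi}, we have $A_+\ge\max\{1,\gamma^2/(1+\theta)\}\ge\theta/3$. There, both $(1-a)\sqrt{A_+}$ and $(1-a)\sqrt{A_-}$ are nonincreasing in $a$. For $\theta\le3$, this case covers all $a$, so $\ki=\psi(0)$. For $\theta>3$, put $x=\sqrt{A_+}\in[1,\gamma/\sqrt{1+\theta}]$ in the second case. Then
\[
(1-a)\psi(a)=\frac{(\theta-x^2)(\sqrt{1+\theta}+x)}{\gamma^2}.
\]
This increases up to the positive root of $3x^2+2x\sqrt{1+\theta}=\theta$ and then decreases. The root is less than $\sqrt{\theta/3}\le\gamma/\sqrt{1+\theta}$. So the maximum is at $x_*$, which proves \eqref{eq:kint}.

\emph{One bit.} It suffices to consider a single nonconstant channel. Write $Q(1|w)=q_0+(q_1-q_0)g(w)$, where $g$ has minimum $0$ and maximum $1$. Admissibility means $q_0,\,1-q_1\ge(q_1-q_0)/\gamma$. With $\rho=\langle\nu,g\rangle$ and $f=a\rho+(1-a)\langle\nu',g\rangle$, we obtain
\[
F\le\frac{\rho(1-\rho)}{\chi+f(1-f)},
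\]
with equality for binary randomized response. The denominator is concave in $f$, so by symmetry we may take $f=a\rho$. The reciprocal of the bound is then
\[
a^2+\frac\chi\rho+\frac{\chi+a(1-a)}{1-\rho},
\]
and minimizing over $\rho$ gives the formula for $\psi$. That formula implies $\psi(a)^2\le4\chi+1-(1-a)^2$. If $4\chi\ge1$, it follows that $(1-a)^2\psi(a)^2\le4\chi=\psi(0)^2$. Finally, $4\chi=1/\sinh^2(\epsilon/2)$, which is at least $1$ exactly when $\epsilon\le2\ln(1+\sqrt2)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:rigid}]
We use the following fact. If $f,g\ge0$ are continuous on a compact set and $f$ vanishes wherever $g$ does, then for each $\sigma>0$ there is $K$ with $f\le\sigma+Kg$.

Suppose first that $b=\infty$. Let $g$ be the right side of \eqref{eq:dual} minus the left side, and let $f=(m'-c)(\theta c-m')/p$. The function $g$ is nonnegative and concave in $m'$. If it vanishes at some $m'\in(c,\theta c)$, it vanishes for all $m'$. Since $a<1$, this forces $H=0$. But then $g=j^2m>0$ at $m'=m$, a contradiction. So $g=0$ implies $f=0$. Apply the fact on the compact set $\{p=1\}$ to get $f\le\sigma p+Kg$, and sum over the outputs.

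Suppose now that $b<\infty$. The claimed inequality is affine in the mechanism, so it suffices to treat admissible channels. Identify each input with its row $q\in\Delta_{2^b}$. Consider all $c\in[0,1]^{2^b}$ and all probability measures $\nu,\nu'$ on $\{q:c\le q\le\theta c\}$. These triples form a compact set in the weak topology. The functions $F(\nu,R)$ and $F(\nu',R)$ are continuous on it, because the term for $y$ is at most $\theta^2c_y$. Finitely supported measures are dense, so $F(\nu,R)\le J(a)$ throughout. It remains to show that $F(\nu,R)=J(a)$ implies $F(\nu',R)=0$.

Assume that $F(\nu,R)=J(a)$ and $F(\nu',R)>0$. No output has both $V_\nu(y)>0$ and $V_{\nu'}(y)>0$. Otherwise, replacing $\nu'$ by a point mass drawn from $\nu'$ would strictly increase the mean of $F(\nu,R)$, by Jensen's inequality.

Merge all outputs with $V_\nu(y)=0$. The merged output has a constant probability $\phi$ under $\nu$. It also has a constant probability $\phi'$ under $\nu'$, because every other output does. Each merged $y$ satisfies $Q_\nu(y)/\theta\le Q_{\nu'}(y)\le\theta Q_\nu(y)$. Both inequalities are strict when $V_{\nu'}(y)>0$, and such a $y$ exists. Hence $1/\theta<\phi'/\phi<\theta$.

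We can therefore subtract a small $\delta>0$ from the merged column and divide all rows by $1-\delta$. The channel remains admissible, and $F(\nu,R)$ is multiplied by $1/(1-\delta)$. This contradicts the definition of $J(a)$.
\end{IEEEproof}

\end{document}
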